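# A SHORT PROOF OF THE STEUER–CHOO THEOREM ON WEIGHTED TCHEBYCHEFF PROGRAMS

Claude

*Autonomous unpublished manuscript*

For a finite set of criterion vectors, the theorem of Steuer and Choo states that the augmented weighted Tchebycheff program returns only nondominated vectors, and that each of these is the unique solution for suitable weights. We derive the theorem from one short lemma, keeping their augmentation constant and their rule for the ideal criterion vector. The lemma also gives their lexicographic theorem when the criterion set is compact or the ideal vector strictly exceeds every objective's maximum. A second proof for finite sets uses a different constant and needs no rule for the ideal vector. Examples show that their polyhedral constant can be too large and that their lexicographic theorem can fail on a set that is not closed.

*Key words*: Multiple Objective Programming, Nondominated Criterion Vectors, Tchebycheff Metrics, Scalarization.

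## 1. Introduction

This paper concerns the multiple objective program

$$\max\ \{f_1(x)=z_1\},\ \ldots,\ \max\ \{f_k(x)=z_k\},\qquad \text{s.t. } x\in S,$$

in which each objective is assumed to attain its maximum.

Write $Z\subset R^k$ for the image of $S$, and $e$ for the vector of ones. Inequalities between vectors are coordinatewise. A vector $y$ *dominates* $z$ if $y\ge z$ and $y\ne z$, and $N$ is the set of members of $Z$ that no member of $Z$ dominates.

The main theorem of Steuer and Choo [10, Theorem 3.7 with Corollary 3.9] identifies $N$, for finite $Z$, with the solutions of the augmented weighted Tchebycheff programs. Their proof passes through a nested family of level sets, two lemmas, and an intermediate theorem with a separate constant for each nondominated vector. It rests on the claim that suitable weights place a given $p\in N$ strictly closer to the ideal vector than every other member of $Z$. For their weights, that claim can fail (Example 5.1).

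Our strategy is to ask for less. The vectors that $p$ dominates may be ignored, since the augmentation term rejects them anyway. What remains takes a few lines and serves the augmented and lexicographic programs alike.

The use of Tchebycheff metrics to reach all of $N$ goes back to Bowman [1], and the weights and constant of our main proof are those of [10]. The shortest related argument we know equalizes the weighted gaps to the ideal vector. It appears in the books of Miettinen [8] and Ehrgott [4], and Jiang et al. [7, Section 1.2.3] combine it with an assumed trade-off bound to treat the augmented program. That argument needs every gap to be positive, which [10] does not assume. When every gap is positive our lemma reduces to it, and we claim no gain. The simplification claimed is for the full statement, zero gaps and explicit constant included, for which the only earlier proof we know is that of [10]. Explicit parameters for integer problems are studied in [3, 5, 9].

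Section 2 fixes the ideal vector and the weights. Section 3 proves the main theorem, and Section 4 treats continuous feasible regions. Section 5 gives three examples, and Section 6 concludes.

## 2. The ideal criterion vector and the weights

Let $z_i^*=\max\{z_i\mid z\in Z\}+\epsilon_i$, with $\epsilon_i\ge0$. The rule of [10] for choosing the $\epsilon_i$ is:

**(R)** $\epsilon_j>0$ whenever objective $j$ is maximized by two distinct members of $N$, or by a member of $N$ that also maximizes another objective.

Thus if $p\in N$ and $p_j=z_j^*$, then no other member of $N$ has $j$th coordinate $z_j^*$, and $p_i<z_i^*$ for all $i\ne j$.

To treat finite and infinite sets together, we name one further property:

**(D)** If $z\in Z$ and $z_j=z_j^*$ for some $j$, then $z\le y$ for some $y\in N$.

This is automatic when $Z$ is finite or compact: take $y$ to maximize $e^Ty$ over $\{y\in Z\mid y\ge z\}$. It is vacuous when all $\epsilon_i>0$.

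For $\lambda\in\bar\Lambda=\{\lambda\in R^k\mid\lambda\ge0,\ e^T\lambda=1\}$ and $\rho>0$, put

$$T_\lambda(z)=\max_i\ \lambda_i(z_i^*-z_i),\qquad F_\lambda(z)=T_\lambda(z)+\rho\,e^T(z^*-z).$$

The *augmented program* minimizes $F_\lambda$ over $Z$. The *lexicographic program* minimizes $T_\lambda$ over $Z$ and breaks ties by minimizing $e^T(z^*-z)$. These are the programs of [10] with the auxiliary variable $\alpha$ eliminated. If $y$ dominates $z$, then $T_\lambda(y)\le T_\lambda(z)$ and $e^Ty>e^Tz$. Hence

$$\text{both programs strictly prefer a vector to any vector it dominates.}\tag{2.1}$$

Under (R), each $p\in N$ receives a weighting vector $\lambda^p\in\bar\Lambda$ as in [10]. If $p_i<z_i^*$ for all $i$, then $\lambda_i^p$ is proportional to $1/(z_i^*-p_i)$. If $p_j=z_j^*$, then $\lambda^p$ is the $j$th unit vector. Write $T_p$ and $F_p$ for the corresponding functions. By construction the $k$ weighted gaps of $p$ are equal, so

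$$\lambda_i^p(z_i^*-p_i)=T_p(p),\qquad 1\le i\le k.\tag{2.2}$$

## 3. The theorem for the discrete case

**Lemma 3.1.** *Assume* (R) *and* (D). *Let $p\in N$ and $z\in Z$, $z\ne p$. If $T_p(z)\le T_p(p)$, then $p$ dominates $z$.*

**Proof.** By (2.2), $z_i\ge p_i$ wherever $\lambda_i^p>0$. As $z$ does not dominate $p$, some weight is zero. So $\lambda_j^p=1$ and $p_j=z_j^*$ for some $j$, whence $z_j=z_j^*$. By (D), $z$ lies below a member of $N$, and by (R) that member is $p$. ∎

Consider the quotients

$$\frac{T_p(z)-T_p(p)}{e^T(z-p)},\qquad p\in N,\quad z\in Z,\quad e^T(z-p)>0.\tag{3.1}$$

The constant of [10, (3.8)] is half the smallest of them.

**Theorem 3.2.** *Assume* (R) *and* (D). *Then every quotient* (3.1) *is positive. If $\rho>0$ is smaller than all of them, then*

(i) *for every $\lambda\in\bar\Lambda$, each minimizer of $F_\lambda$ over $Z$ belongs to $N$;*

(ii) *each $p\in N$ is the unique minimizer of $F_p$ over $Z$.*

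*In particular, if $Z$ is finite and* (R) *holds, then* (i) *and* (ii) *hold with $\rho$ equal to half the smallest quotient (or any $\rho>0$ if there are no quotients).*

**Proof.** If $e^T(z-p)>0$, then $p$ does not dominate $z$, so the numerator in (3.1) is positive by the lemma. Part (i) follows from (2.1).

For (ii), by (2.1) we need only compare $p$ with vectors $z\ne p$ that it does not dominate. For these, the lemma gives $T_p(z)-T_p(p)>0$. Therefore

$$T_p(z)-T_p(p)>\rho\,e^T(z-p),$$

by the choice of $\rho$ if the right side is positive, and trivially otherwise. This says that $F_p(z)>F_p(p)$. ∎

This proves Theorem 3.7 and Corollary 3.9 of [10]. The proof of (ii) uses only the quotients belonging to $p$, so it gives their Theorem 3.4 as well. Their Theorem 3.7 is worded for finite $N$, although its proof takes $Z$ finite. Theorem 3.2 covers that reading too, provided (D) holds and the smallest quotient exists. Example 5.2 shows that finiteness of $N$ alone is not enough.

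If the particular constant is not required, zero gaps need no separate attention and (R) can be dropped. It suffices to aim the weights slightly below $p$. Related devices are known: a constant is added before inverting weights to avoid division by zero [2, Section 5.2.4], and integer algorithms aim the weights at a corner of a search box [3, 9].

**Theorem 3.3.** *Let $Z$ be finite and let the $\epsilon_i\ge0$ be arbitrary. Choose $\delta,\Delta>0$ such that unequal values of any one objective differ by at least $\delta$, and $z_i^*-z_i\le\Delta$ for all $z\in Z$ and all $i$. Let*

$$0<\rho<\frac{\delta^2}{k^2\Delta(\Delta+\delta)}.$$

*Then every minimizer of every $F_\lambda$ belongs to $N$, and each $p\in N$ uniquely minimizes $F_\lambda$ for some strictly positive $\lambda\in\bar\Lambda$.*

**Proof.** The first assertion follows from (2.1). For the second, put $\lambda_i=c/(z_i^*-p_i+\delta)$, with $c$ chosen so that $e^T\lambda=1$. Then $c\ge\delta/k$ and $T_\lambda(p)\le c\Delta/(\Delta+\delta)$. Every other $z\in Z$ has a coordinate $z_i\le p_i-\delta$, so $T_\lambda(z)\ge c$. Thus

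$$T_\lambda(z)-T_\lambda(p)\ \ge\ \frac{\delta^2}{k(\Delta+\delta)}\ >\ \rho k\Delta\ \ge\ \rho\,e^T(z-p).\qquad ∎$$

For integer-valued objectives one may take $\delta=1$. Unlike (3.1), this bound on $\rho$ requires no knowledge of $N$.

## 4. Nonconvex and polyhedral feasible regions

Lemma 3.1 did not use finiteness, so Theorems 4.5 and 4.6 of [10] follow at once under (D).

**Theorem 4.1.** *Assume* (R) *and* (D). *Every solution of a lexicographic program belongs to $N$, and each $p\in N$ is the unique solution for the weights $\lambda^p$.*

**Proof.** By (2.1), solutions are nondominated and $p$ is preferred to the vectors it dominates. By Lemma 3.1, all vectors other than these and $p$ lose to $p$ at the first stage. ∎

For polyhedra, Corollaries 4.1 and 4.4 of [10] compute $\rho$ from extreme points only. Example 5.3 shows that this constant can fail. A valid one exists when all $\epsilon_i>0$, by the familiar boundedness of trade-offs in linear problems. We use Isermann's theorem [6]: in a multiple objective linear program, each $p\in N$ maximizes $w^Tz$ over $Z$ for some strictly positive $w$. Nothing else in the paper depends on it.

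**Corollary 4.2.** *Let $S$ be a bounded polyhedron, let the $f_i$ be linear, and let all $\epsilon_i>0$. Then* (i) *and* (ii) *of Theorem 3.2 hold for all sufficiently small $\rho>0$.*

**Proof.** Conditions (R) and (D) hold, so it suffices to bound the quotients away from zero. Since $Z$ has finitely many faces, finitely many of Isermann's vectors $w$ serve all of $N$. Scale each so that $w\ge e$, and let $M$ be the largest value of $e^Tw$. The gaps $z_i^*-p_i$ lie in a compact subinterval of $(0,\infty)$, so all the weights $\lambda_i^p$ are at least some $\mu>0$.

For $p$ and $z$ as in (3.1), put $g=\max_i(p_i-z_i)$, which is positive because $p\in N$. Using $w^T(z-p)\le0$ and then (2.2), we get

$$e^T(z-p)\le(w-e)^T(p-z)\le Mg,\qquad T_p(z)-T_p(p)=\max_i\lambda_i^p(p_i-z_i)\ge\mu g.$$

Every quotient is therefore at least $\mu/M$. ∎

## 5. Examples

**Example 5.1** (dominated vectors can tie). Let $Z=\{(1,0),(1,-1),(0,1)\}$. Rule (R) permits $z^*=(1,1)$. For $p=(1,0)$ we have $\lambda^p=(1,0)$ and $T_p(1,-1)=0=T_p(p)$. So Lemmas 3.2 and 3.3 of [10] fail as stated, although the theorem drawn from them is true.

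**Example 5.2** (condition (D) cannot be omitted). Let $p=(1,0,0)$ and

$$Z=\{p\}\cup\{(1,t,-1)\mid 0<t<2\}\cup\{(s,3,3)\mid 0<s<1\}.$$

This set is bounded, $N=\{p\}$, and (R) permits $z^*=(1,3,3)$. If $\lambda\ne(1,0,0)$, then for $s$ near 1 the vector $(s,3,3)$ has a smaller $T_\lambda$ and a larger coordinate sum than $p$. If $\lambda=(1,0,0)$, then $(1,\tfrac32,-1)$ has the same $T_\lambda$ and a larger sum. Hence $p$ solves no lexicographic program, and no augmented program with $\rho>0$.

**Example 5.3** (extreme points do not determine a valid $\rho$). Let $S=\{x\in R^2\mid x\ge0,\ x_1+x_2\le1\}$ and

$$f(x)=(6x_1-8x_2,\ \ 6x_2-8x_1,\ \ 6x_1+6x_2),\qquad z^*=(7,7,7).$$

The extreme points have images $p=(0,0,0)$, $u=(6,-8,6)$ and $v=(-8,6,6)$. We have $p\in N$, because $z_1+z_2<0$ elsewhere on $Z$.

Among these three vectors, only the pairs $(p,u)$ and $(p,v)$ give quotients, and both quotients equal $(5-\tfrac73)/4=\tfrac23$. Formula (4.2) of [10] thus yields $\rho=\tfrac13$. But the midpoint $m=(-1,-1,6)$ of $u$ and $v$ satisfies $T_\lambda(m)\le T_\lambda(p)+1$ for every $\lambda\in\bar\Lambda$, so

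$$F_\lambda(m)-F_\lambda(p)\le1-\tfrac43<0.$$

With this $\rho$, the nondominated vector $p$ solves no augmented program.

## 6. Concluding remarks

The augmented theorem for finite $Z$ and the lexicographic theorem under (D) express the same fact: with the weights $\lambda^p$, every other criterion vector is either dominated by $p$ or strictly farther from $z^*$. The coordinate sum rejects vectors of the first kind, and the Tchebycheff metric rejects those of the second. The constant $\rho$ has only to be small enough that the sum does not reverse the latter comparison.
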